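# Behavioral Similarity and the Minimax Number of Environments for Generalization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With two actions, horizon $H$ and a policy class of VC dimension $d$, the classical bound for zero-shot generalization asks for about $dH/\varepsilon^2$ training environments. We determine how much behavioral similarity saves. Suppose that the environments are deterministic and that the behaviors of some policy in the class are within distance $D$ of each other in the policy similarity metric (PSM), where $2\le D\le H$ and the discount is at least $1-1/H$. In the worst case over classes, $\Theta\big((H+dD\log(eH/D))/\varepsilon^2\big)$ environments are then necessary and sufficient to come within a small $\varepsilon$ of that policy's expected return. We derive this from a general theorem for stochastic environments with finitely many actions. There, the horizon is replaced by the number of bits needed to describe rewarded behavior relative to a teacher that is available during training. Our upper and lower bounds match up to absolute constants for every tail profile of this number. We also show that maximizing training return can miss the saving, and that PSM alone gives no worst-case saving under stochastic transitions. These results count environments only: the learner uses simulators and is not computationally efficient.

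## 1 Introduction

An agent that succeeds in all of its training environments may still fail in the next one. A basic question is how many environments it must see before this becomes unlikely. Consider the jumping task studied by Agarwal et al. (2021), in which an agent must clear an obstacle whose position varies. An episode has dozens of decisions, yet each optimal trajectory used in training is a run of *right* actions with a single *jump*. Any two of these action sequences differ in at most two places. It seems that such a task should need fewer environments than one in which every decision is a surprise.

The classical theory does not see this difference. For two actions, Kearns et al. (1999) show that $dH/\varepsilon^2$ sampled trajectory trees suffice, up to logarithmic factors. The factor $H$ appears because different policies steer an episode towards different states, and a single episode can then probe a policy in exponentially many ways.

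Agarwal et al. (2021) proposed that similarity of behavior across environments is what allows generalization from few of them. They introduced PSM to measure this similarity and supported the proposal with experiments. Their transfer theorem assumes that the optimal policy of the test environment is already known, so it does not bound the number of training environments. We ask whether behavioral similarity reduces that number, and by how much.

Our answer is a minimax rate. We measure an episode by its *behavioral code length*, the number of bits needed to specify its actions given the advice of a teacher (Section 3). Only rewarded episodes count. If they need at most $K\ge1$ bits, the worst-case number of environments is $\Theta(dK/\varepsilon^2)$, whatever the horizon. Theorems 1 and 2 give the rate for an arbitrary tail of the code length. The learner outputs a deterministic Markov policy and needs no teacher at test time. No policy in the class has to be optimal.

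In deterministic environments, the learner can supply its own teachers. This gives the exact order of the saving that PSM affords (Theorem 3). For constant $D$, as in the jumping task, the product $dH$ becomes $H+d\log H$. Ordinary return maximization can still need order $dH$ environments under the same assumption (Proposition 1). The assumption of determinism cannot be dropped (Proposition 2).

## 2 Preliminaries

We fix a finite action set $\mathcal A$ and a countable state space $\mathcal S$; countability only serves to avoid questions of measurability. An environment $\mathcal M$ is a finite-horizon Markov decision process with states in $\mathcal S$. The return $R$ of every trajectory lies in $[0,1]$. Different environments may share states. An environment is *deterministic* if its initial state, transitions and rewards are.

Environments are drawn from an unknown distribution $\rho$, and $J(\pi)$ denotes the expected return of $\pi$ in a fresh draw. The learner receives $N$ independent environments, may simulate them freely, and outputs a policy $\hat\pi$. Its **regret** against $\pi$ is $J(\pi)-\mathbb E J(\hat\pi)$. Our lower bounds allow the learner to know its training environments exactly and to output a randomized, history-dependent policy.

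The learner knows a class $\Pi$ of deterministic policies $\mathcal S\to\mathcal A$. Its **dimension** is the VC dimension of the functions $(x,a)\mapsto\mathbf 1\{\pi(x)=a\}$, and we assume that this is at most $d$, with $d\ge1$. For two actions it is the usual VC dimension. By Sauer's lemma, these functions produce at most $(es/d)^d$ patterns on any $s\ge d$ state–action pairs.

We use the **trajectory trees** of Kearns et al. (1999). A tree $\omega$ is formed by drawing an environment and an initial state, and then drawing one successor and one reward for every node and action, independently. A deterministic policy $\pi$ follows one path in $\omega$, whose return we write $R(\pi,\omega)$. This path has the law of an episode of $\pi$, so $\mathbb E R(\pi,\omega)=J(\pi)$. We regard the environment as part of $\omega$.

Throughout, $C$ and $c$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

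## 3 Behavioral Code Length

A **teacher** $q$ assigns to each environment $\mathcal M$ a randomized, history-dependent policy $q_{\mathcal M}$. It may use privileged information, and the learner only evaluates it in training environments. Examples are a specialist trained on $\mathcal M$, or a fixed distribution over action sequences. The **behavioral code length** of an episode with histories $h_t$ and actions $a_t$ is

$$\ell_q=\sum_t\log_2\frac1{q_{\mathcal M}(a_t\mid h_t)}.$$

In any tree, the numbers $2^{-\ell_q}$ sum to one over the paths.

A policy may behave typically in most episodes and unusually in a few, so we keep track of the whole tail. A nonincreasing function $k:(0,1]\to[1,\infty]$ is a **profile** of $\pi$ relative to $q$ if episodes of $\pi$ satisfy

$$\mathbb E\big[R\,\mathbf 1\{\ell_q>k(u)\}\big]\le u\qquad\text{for all }u\in(0,1].$$

In words, all but $u$ of the expected return is earned by behavior that takes at most $k(u)$ bits to describe. Episodes with zero return are unconstrained. Define

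$$\mathcal R_{d,N}(k)=\int_0^1\min\left\{1,\sqrt{\frac{d\,k(u)}{N\,u}}\right\}du. \tag{1}$$

Heuristically, the most unusual fraction $u$ of the episodes is seen $Nu$ times and poses a problem of dimension $d\,k(u)$. For a constant profile $k\equiv K$, we have $\mathcal R_{d,N}(k)\asymp\min\{1,\sqrt{dK/N}\}$.

The learner may be given countably many teachers, with costs $L_q\ge0$ such that $\sum_qe^{-L_q}\le1$. A single teacher has cost zero.

**Theorem 1 (Bound on zero-shot regret).** *Algorithm 1 outputs a deterministic Markov policy $\hat\pi$ with the following property. For every $\rho$, every $\pi\in\Pi$, every given teacher $q$ and every profile $k$ of $\pi$ relative to $q$,*

$$J(\pi)-\mathbb E J(\hat\pi)\le C\Big(\mathcal R_{d,N}(k)+\sqrt{L_q/N}\Big).$$

The constant does not depend on the horizon, the state space or the number of actions. The algorithm is not told $\pi$, $q$ or $k$. The dependence on the profile cannot be improved.

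**Theorem 2 (Matching lower bound).** *Fix $d,N\ge1$ and a nonincreasing $k:(0,1]\to[1,\infty]$. There is a two-action class $\Pi$ of dimension $d$ with the following property. For every learner, there are a distribution $\rho$ over deterministic environments and a policy $\pi\in\Pi$, with profile $k$ relative to the uniformly random teacher, such that*

$$J(\pi)-\mathbb E J(\hat\pi)\ge\tfrac1{56}\,\mathcal R_{d,N}(k).$$

The hard class consists of linear threshold policies on a fixed embedding in $\mathbb R^{2d}$. All proofs are in the Appendix.

## 4 Learning from Short Behaviors

Even among paths with a short code, checking that a policy follows a given path involves up to $H$ states. A direct counting argument therefore leaves a dependence on the horizon. We avoid it in two stages. The learner first lists policies that imitate possible short behaviors, and then uses rewards to select one of them.

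**Imitating paths.** For each finite set $B$ of state–action pairs that is consistent with some policy in $\Pi$, fix one such policy $A(B)$. Given jointly consistent sets $B_1,\dots,B_m$, let $V(B_1,\dots,B_m)$ be the statewise plurality vote of the $2^m$ policies

$$A\Big(\bigcup_{j\in I}B_j\Big),\qquad I\subseteq\{1,\dots,m\}.$$

Ties are broken by a fixed order on actions. The vote does not depend on the order of its arguments. We identify a path with its set of state–action pairs.

**Listing candidates.** For integers $i\ge0$ and $\kappa\ge1$, put

$$m=300d,\qquad T_i=18(i+2),\qquad n_i=C_1d(i+2)^22^i,$$

where $C_1$ is a large absolute integer. The list $\mathcal G(q,i,\kappa)$ contains one fixed default policy and every policy built as follows.

1. Choose $T_i$ multisets, each consisting of $m$ of the first $n_i$ trees.
2. In each chosen tree, choose a path with $\ell_q\le\kappa$, so that a single member of $\Pi$ follows all chosen paths.
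3. Apply $V$ to each multiset of paths, and take the plurality vote of the $T_i$ results.

Each member $g$ of this list is assigned the cost

$$L(g)=L(q,i,\kappa)=L_q+C_2d\big(\kappa+(i+2)^2\big),$$

where $C_2\ge C_1$ is another absolute constant.

**Selecting a candidate.** Accurate imitators have large costs, and penalizing these costs directly would lose logarithmic factors. We instead charge a candidate for a chain of increasingly expensive candidates that leads to it. A link in the chain is cheap when its two ends have similar returns on most trees.

> **Algorithm 1: Imitate, then select**
>
> **Given:** the class $\Pi$, teachers with costs, and $N$ environments. Set $n=\lfloor N/2\rfloor$.
>
> 1. Draw one tree per environment, and form two disjoint batches of $n$ trees.
> 2. From the first batch, build every list with $2^iL(q,i,\kappa)\le n$. Let $\mathcal G$ be their disjoint union. If it is empty, output the default policy.
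> 3. Add a root $\varnothing$ with $R(\varnothing,\omega)=0$ and $L(\varnothing)=0$. On the second batch, compute the mean return $\hat J(g)$ and the mean $\hat\Delta(g,g')$ of $|R(g,\omega)-R(g',\omega)|$.
> 4. Join each pair $g,g'$ by an edge of length
> $$w(g,g')=\sqrt{2\hat\Delta(g,g')\Lambda/n}+4\Lambda/n,\qquad\Lambda=L(g)+L(g').$$
> 5. Let $\operatorname{pen}(g)$ be the shortest-path distance from $\varnothing$ to $g$. Output a maximizer of $\hat J(g)-\operatorname{pen}(g)$ over $\mathcal G$.

A candidate is only guaranteed to imitate episodes with a short code. It may earn much more than the policy it imitates elsewhere, so consecutive candidates need not be close. The analysis handles this by stopping the chain at the first candidate that is at least as good as the target. That candidate's surplus pays for the last link.

## 5 The Policy Similarity Metric: A Case Study

Consider deterministic environments with two actions and a common horizon $H$. Suppose that $\pi$ plays $(a_t)$ in $\mathcal M$ and $(a'_t)$ in $\mathcal M'$. With total variation as the distance between actions, the PSM of Agarwal et al. (2021) between the two initial states, computed under $\pi$, is

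$$d^\pi(\mathcal M,\mathcal M')=\sum_{t=0}^{H-1}\gamma^t\,\mathbf 1\{a_t\ne a'_t\}.$$

We take $\gamma\in[1-1/H,1]$, so that the metric sees the whole episode. Call $\pi$ **$D$-similar** if, outside a $\rho$-null set, $d^\pi(\mathcal M,\mathcal M')\le D$ for any two environments in which $\pi$ earns positive return.

**Theorem 3 (Minimax value of policy similarity).** *In this setting, let $D$ be an integer with $2\le D\le H$. In the worst case over classes of dimension at most $d$, the minimax regret against $D$-similar policies in the class is*

$$\asymp\ \min\left\{1,\sqrt{\frac{H+d\,D\log(eH/D)}{N}}\right\}.$$

*The upper bound is attained without knowledge of $D$ and without any external teacher.*

The term $H$ is the price of learning one typical behavior, and it is paid once. The dimension of the class multiplies only the number of bits by which behaviors differ. At $D=H$ we recover $\sqrt{dH/N}$.

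### 5.1 Return maximization can miss the gain

One might hope that maximizing training return would find a similar policy whenever a good one exists. This is false in general.

**Proposition 1 (Overfitting of return maximization).** *Let $H\ge2$ and $N\ge d(H-1)$. There are a two-action class of dimension at most $d+1$ and a distribution over deterministic horizon-$H$ environments such that the best policy in the class is $0$-similar, but every maximizer of average training return over the class has regret at least $\frac1{128}\sqrt{d(H-1)/N}$.*

On the same problem, Theorem 3 gives regret $O\big(\sqrt{(H+d\log H)/N}\big)$.

### 5.2 Effect of stochastic transitions

In stochastic environments, PSM compares the distributions of successor states through an optimal coupling:

$$d^\pi(x,y)=\mathbf 1\{\pi(x)\ne\pi(y)\}+\gamma\,\mathcal W_1(d^\pi)\big(P^\pi(\cdot\mid x),P^\pi(\cdot\mid y)\big),$$

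with value zero at the end of the episode. Such a coupling can hide differences that matter for learning.

**Proposition 2 (Limit of PSM under noise).** *Let $H\ge2$. There is a two-action class of dimension $d$ such that every learner has regret at least $c\min\{1,\sqrt{dH/N}\}$, on some distribution over stochastic horizon-$H$ environments, against a policy in the class whose PSM between the initial states of any two environments is zero.*

Theorem 1 continues to apply under noise, because a teacher can condition on the states that actually occur.

## 6 Additional Consequences

**Corollary 1 (Three measures of similarity).** *In the worst case over classes of dimension at most $d$, the minimax regret has the following orders.*

*(a) Suppose that environments are deterministic and that each has at most $M\ge1$ action sequences with positive return. Against the best policy in the class, and over all horizons, the order is*
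$$\min\Big\{1,\sqrt{d\log(2M)/N}\Big\}.$$

*(b) Suppose that environments have two actions and horizon $H$, may be stochastic, and each comes with a deterministic specialist policy. Let $1\le D\le H$ be an integer. Against policies that disagree with the specialist at no more than $D$ steps of any rewarded episode, the order is*
$$\min\Big\{1,\sqrt{dD\log(eH/D)/N}\Big\}.$$

*(c) Let $K\ge2$ and $N\ge dK$. In the worst case over a given teacher $q$, against policies with $\mathbb E[R\,\ell_q]\le K$, the order is*
$$\sqrt{\frac{dK}{N}\log\frac{eN}{dK}}.$$

Part (a) makes no assumption on how any policy behaves. In such sparse-reward tasks, the cost of generalization depends on the number of ways to succeed, however long an episode lasts. In part (c), $\mathbb E\,\ell_q$ is the Kullback–Leibler divergence, in bits, from the policy's trajectories to the teacher's. Controlling the code length only on average thus costs an unavoidable logarithm.

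## 7 Related Work

The closest bound is that of Kearns et al. (1999), whose trajectory trees we use; see also Ng & Jordan (2000). Jia et al. (2023) measure agnostic policy learning by the number of states that a class can reach, and count episodes in one environment. Malik et al. (2021) study query complexity across similar environments. Cho et al. (2026) quantify how many source tasks a fixed training procedure needs to cover a task space. To our knowledge, neither the profile rate (1) nor a minimax rate in terms of PSM has appeared before.

Foster et al. (2024) give horizon-free bounds for behavior cloning with finite classes. For autoregressive models, Joshi et al. (2025) show that supervision on final answers can cost a factor linear in the length, while supervision on all steps costs far less. Our search environments are in the spirit of their lower bound. Theorem 1 covers the range between such extremes, learns from rewards, and does not assume realizability. Preferring compressible behavior has been explored empirically by Eysenbach et al. (2021) and Saanum et al. (2023).

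Our proof combines several known ideas. Following an entire path resembles classifying an entire perturbation set correctly. For that problem, Montasser et al. (2019) showed that VC classes can be learned by voting, with a dependence on the dual VC dimension. We claim no novelty for Lemma 1: as we recall it, Montasser (2026) obtains a bound linear in $d$ by bagging. The minimax argument in Lemma 2 follows Moran & Yehudayoff (2016). Enumerating possible labelings and validating the results follows Hopkins et al. (2022), and penalties built from chains are related to Audibert & Bousquet (2007). What we add is the counting of behaviors by code length, the stopped chain that removes logarithmic losses, and the matching lower bounds.

## 8 Conclusion

Behavioral similarity controls the worst-case number of environments needed for zero-shot generalization. The relevant quantity is the code length of rewarded behavior, and in deterministic two-action environments PSM bounds it sharply. Our lower bounds concern particular classes, and other classes may be easier. We do not bound computation or the number of simulator calls, and we prove nothing about the contrastive loss used to train policy similarity embeddings. Whether a practical training procedure attains these rates remains open.

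## References

- R. Agarwal, M. C. Machado, P. S. Castro, M. G. Bellemare. Contrastive behavioral similarity embeddings for generalization in reinforcement learning. ICLR, 2021.
- J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.
- J.-H. Cho, H. Zhang, S. Du, R. Dong, C. Wu. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967, 2026.
- B. Eysenbach, R. Salakhutdinov, S. Levine. Robust predictable control. NeurIPS, 2021.
- D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.
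- M. Kearns, Y. Mansour, A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- D. Malik, Y. Li, P. Ravikumar. When is generalizable reinforcement learning tractable? NeurIPS, 2021.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026 (cited from memory).
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. JACM, 2016.
- A. Y. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.
- T. Saanum, N. Éltető, P. Dayan, M. Binz, E. Schulz. Reinforcement learning with simple sequence priors. NeurIPS, 2023.

# Appendix

## A Proofs of the Upper Bound

We first establish three lemmas, on imitation, listing and selection.

**Lemma 1.** *Let $B_1,\dots,B_{m+1}$ be finite sets of state–action pairs, all consistent with one $\pi\in\Pi$. For fewer than $100d$ indices $j$, the vote $V$ of the other $m$ sets disagrees with $B_j$ somewhere.*

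*Proof.* Call such an index bad, and let $b$ be the number of bad indices. For each bad $j$, fix a state $x_j$ at which the disagreement occurs. Draw $I\subseteq\{1,\dots,m+1\}$ uniformly, let $A_I=A(\bigcup_{j\in I}B_j)$, and set

$$W=\{j\text{ bad}:A_I(x_j)\ne\pi(x_j)\}.$$

Given $j\notin I$, the policy $A_I$ is a uniformly chosen voter in the vote that omits $B_j$. At least half of these voters disagree with $\pi$ at $x_j$. Hence $\Pr(j\in W)\ge1/4$ and $\mathbb E|W|\ge b/4$. Since $|W|\le b$, this gives $\Pr(|W|\ge b/8)\ge1/8$.

Suppose that $b\ge100d$. By Sauer's lemma, $W$ takes at most $(eb/d)^d$ values. Consistency of $A_I$ gives $W\cap I=\emptyset$. A fixed set of size at least $b/8$ avoids $I$ with probability at most $2^{-b/8}$. Therefore

$$1/8\le(eb/d)^d\,2^{-b/8}.$$

This is impossible, because $\log_2(ex)-x/8<-4$ for all $x\ge100$. ∎

Fix $\pi\in\Pi$, a teacher $q$ and a level $\kappa$. Call a tree *short* if the path of $\pi$ in it has $\ell_q\le\kappa$. A policy $g$ *misses* a tree if the tree is short and $g$ does not follow the path of $\pi$. Let $\mu(g)$ be the probability that $g$ misses a fresh tree.

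**Lemma 2.** *If $C_1$ is large enough, then:*

*(i) $\log|\mathcal G(q,i,\kappa)|\le Cd\big(\kappa+(i+2)^2\big)$;*

*(ii) there is a choice of $g\in\mathcal G(q,i,\kappa)$, depending on $\pi$, $\rho$ and the first $n_i$ trees, with $\mathbb E\,\mu(g)\le2\cdot2^{-i}$.*

*Proof.* Write $T=T_i$ and $\delta=2^{-i}$. Let $Q$ be the number of ways to choose the $T$ multisets. Then

$$\log Q\le mT\log\frac{e(n_i+m)}m\le5400(3+\log C_1)\,d(i+2)^2. \tag{A.1}$$

(i) Fix the multisets. In each chosen tree, at most $2^\kappa$ paths have $\ell_q\le\kappa$. They form a subtree in which at most $2^{\kappa+1}$ edges leave branching nodes. Each such edge gives a state–action pair.

Two policies that follow different paths of this subtree first separate at a branching node, so they differ on one of these pairs. By Sauer's lemma, the number of admissible joint choices of paths is therefore at most $(e\,mT\,2^{\kappa+1}/d)^d$. Together with (A.1), this proves (i).

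(ii) We first find a member of the list that misses at most $\delta n_i/4$ of the first $n_i$ trees. If none of these trees is short, the default policy does so.

Otherwise, take any distribution on the short trees in the sample. Draw $m+1$ of them independently, and apply $V$ to the paths of $\pi$ in the first $m$. By Lemma 1 and exchangeability, the result misses the last tree with probability at most $100d/(m+1)<1/3$.

By the minimax theorem for finite games, there is thus a distribution over multisets of $m$ short trees whose vote misses each short tree in the sample with probability at most $1/3$. Draw $T$ multisets independently from this distribution. If more than half of their votes follow a path, so does the plurality of these votes. By Hoeffding's inequality, the plurality misses each tree with probability at most $e^{-T/18}\le\delta/4$. Some choice of multisets therefore gives a policy $g$ that misses at most $\delta n_i/4$ trees, and $g$ belongs to the list.

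It remains to pass to fresh trees. For each fixed choice of index multisets, consider the policy $\bar g$ built from the paths of $\pi$ in those trees, whether or not they are short. It depends on at most $mT\le n_i/2$ trees and is independent of the others. Given the indexed trees, if $\mu(\bar g)>\delta$, then the number of misses among the others has mean at least $\delta n_i/2$. By the Chernoff bound, it is at most $\delta n_i/4$ with probability at most

$$e^{-\delta n_i/16}=e^{-C_1d(i+2)^2/16}.$$

The same holds for the default policy. By (A.1), the union bound over these $Q+1$ policies is at most $\delta$ when $C_1$ is large enough. Hence $\mu(g)\le\delta$ with probability at least $1-\delta$, and $\mathbb E\,\mu(g)\le2\delta$. ∎

By Lemma 2(i), we can fix $C_2\ge C_1$ so that $\sum_{g\in\mathcal G}e^{-L(g)}\le1$ for every first batch. In particular $\mathcal G$ is finite, since its members have $L(g)\le n$. The condition $2^iL(q,i,\kappa)\le n$ also ensures that $n_i\le n$.

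**Lemma 3.** *Condition on the first batch. For every $g\in\mathcal G$,*

$$\mathbb E J(\hat\pi)\ge J(g)-2\,\mathbb E\operatorname{pen}(g)-68/\sqrt n.$$

*Proof.* Fix an edge $\{g',g''\}$, and let

$$Y=R(g',\omega)-R(g'',\omega),\qquad\Delta=\mathbb E|Y|,\qquad\Lambda=L(g')+L(g'').$$

Then $|Y|\le1$ and $\operatorname{Var}Y\le\Delta$. Let $\bar Y$ and $\hat\Delta$ be the means of $Y$ and $|Y|$ on the second batch. By Bernstein's inequality and the lower Chernoff bound, with probability at least $1-3e^{-t}$,

$$|\bar Y-\mathbb EY|\le\sqrt{2\Delta t/n}+\frac{4t}{3n}\qquad\text{and}\qquad\Delta\le\hat\Delta+\sqrt{2\Delta t/n}.$$

The second inequality gives $\sqrt\Delta\le\sqrt{\hat\Delta}+\sqrt{2t/n}$. The first then gives

$$|\bar Y-\mathbb EY|\le\sqrt{2\hat\Delta t/n}+4t/n.$$

Take $t=\Lambda+s$. The excess $\big(|\bar Y-\mathbb EY|-w(g',g'')\big)_+$ is larger than $\sqrt{2s/n}+4s/n$ with probability at most $3e^{-\Lambda-s}$. Integrating over $s$ bounds its expectation by $17e^{-\Lambda}/\sqrt n$.

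Let $X$ be the sum of the excesses over all edges. The numbers $e^{-\Lambda}$ sum to at most $2$, so $\mathbb EX\le34/\sqrt n$. A shortest path uses no edge twice. Summing along it gives

$$|\hat J(g')-J(g')|\le\operatorname{pen}(g')+X\qquad\text{for every }g'\in\mathcal G.$$

By the definition of $\hat\pi$,

$$J(\hat\pi)\ge\hat J(\hat\pi)-\operatorname{pen}(\hat\pi)-X\ge\hat J(g)-\operatorname{pen}(g)-X\ge J(g)-2\operatorname{pen}(g)-2X.$$

Taking expectations finishes the proof. ∎

**Proof of Theorem 1.** If $N\le d$, then $\mathcal R_{d,N}(k)=1$ and there is nothing to prove. So assume that $N>d$, which gives $n\ge N/3$. Set

$$\kappa_i=\lceil k(2^{-i})\rceil,\qquad L_i=L(q,i,\kappa_i).$$

The sequence $L_i$ is nondecreasing. If $L_0>n$, then $d\,k(1)+L_q\ge cN$, and the claimed bound is again at least a constant. Otherwise, let $I$ be the largest index with $2^IL_I\le n$.

For $0\le i\le I$, let $g_i\in\mathcal G(q,i,\kappa_i)$ be the policy from Lemma 2. Define its shortfall and surplus by

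$$e_i=\mathbb E_\omega\big(R(\pi,\omega)-R(g_i,\omega)\big)_+,\qquad s_i=J(g_i)-J(\pi).$$

These depend only on the first batch. A shortfall occurs only if $g_i$ misses the tree or the tree is not short. Lemma 2 and the definition of a profile therefore give

$$\mathbb E\,e_i\le3\cdot2^{-i}. \tag{A.2}$$

We also have the identity

$$\mathbb E_\omega|R(g_i,\omega)-R(\pi,\omega)|=2e_i+s_i. \tag{A.3}$$

Let $\tau$ be the first index with $s_\tau\ge0$, and set $\tau=I$ if there is none. Consider the chain $\varnothing,g_0,\dots,g_\tau$. Put $g_{-1}=\varnothing$ and $e_{-1}=1$. Since $s_i<0$ for $0\le i<\tau$, (A.3) gives, for $0\le i\le\tau$,

$$\Delta_i:=\mathbb E_\omega|R(g_{i-1},\omega)-R(g_i,\omega)|\le2e_{i-1}+2e_i+(s_\tau)_+\mathbf 1\{i=\tau\}.$$

Condition on the first batch. By Jensen's inequality, link $i$ has expected length at most $\sqrt{4\Delta_iL_i/n}+8L_i/n$. For the last link, we use

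$$\sqrt{4(s_\tau)_+L_\tau/n}\le\tfrac12(s_\tau)_++2L_\tau/n.$$

It follows that

$$2\,\mathbb E\operatorname{pen}(g_\tau)\le(s_\tau)_++C\sum_{i=0}^I\left(\sqrt{\frac{(e_{i-1}+e_i)L_i}n}+\frac{L_i}n\right).$$

Now apply Lemma 3 to $g_\tau$, whose value is $J(\pi)+s_\tau$. The surplus cancels, leaving $(s_\tau)_+-s_\tau$. This is zero unless $\tau=I$ and $s_I<0$, and in that case it is at most $e_I$.

We average over the first batch, using (A.2) and Jensen's inequality. We also use $L_i/n\le\sqrt{2^{-i}L_i/n}$, which holds for $i\le I$. This gives

$$J(\pi)-\mathbb E J(\hat\pi)\le C\left(2^{-I}+\sum_{i=0}^I\sqrt{\frac{2^{-i}L_i}n}+\frac1{\sqrt n}\right)\le C\sum_{i\ge0}\min\left\{2^{-i},\sqrt{\frac{2^{-i}L_i}n}\right\}.$$

In the last step, the term with $i=I+1$ equals $2^{-I-1}$, and the term with $i=0$ is at least $1/\sqrt n$.

Finally, split $L_i$ into its three parts. The part $L_q$ contributes at most $C\sqrt{L_q/N}$. The part $C_2d(i+2)^2$ contributes at most $C\sqrt{d/N}\le C\,\mathcal R_{d,N}(k)$. For the remaining part, $k(u)\ge\kappa_i/2$ whenever $u\le2^{-i}$. Hence

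$$\min\left\{2^{-i},\sqrt{\frac{2^{-i}C_2d\kappa_i}n}\right\}\le C\int_{2^{-i-1}}^{2^{-i}}\min\left\{1,\sqrt{\frac{d\,k(u)}{Nu}}\right\}du.$$

Summing over $i$ completes the proof. ∎

## B Proofs of the Lower Bound

Our lower bounds use environments that extract one bit from a policy.

**Lemma 4.** *Let $\mathcal I$ be a finite set. For each $v\in\mathcal I$, let $\mathcal M_v$ be a reward-free environment in which every trajectory determines an answer in $\{0,1\}$. Suppose that for each $\theta\in\{0,1\}^{\mathcal I}$ there is a policy $\pi_\theta\in\Pi$ that almost surely answers $\theta_v$ in $\mathcal M_v$, for every $v$. Let $\mathcal M_{v,y}$ pay a terminal reward of one if the answer is $y$, and zero otherwise.*

*For any probability weights $p_v$ and any learner, there are $\theta$ and a distribution over the $\mathcal M_{v,y}$, in which $v$ has law $p$, such that the regret against $\pi_\theta$ is at least*

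$$\frac1{14}\sum_v\min\big\{p_v,\sqrt{p_v/N}\big\}.$$

*Proof.* We use Assouad's method. Discard indices of weight zero, and put $\varepsilon_v=\frac14\min\{1,(Np_v)^{-1/2}\}$. Under $\rho_\theta$, draw $v$ from $p$, and take $y=\theta_v$ with probability $\frac12+\varepsilon_v$.

The test trajectory does not depend on $y$ before the answer is fixed. The regret is therefore

$$\sum_v2p_v\varepsilon_v\Pr(\text{the learned policy answers }1-\theta_v\text{ in }\mathcal M_v).$$

Flipping $\theta_v$ changes the law of the training sample by a Kullback–Leibler divergence of

$$Np_v\cdot2\varepsilon_v\log\frac{1+2\varepsilon_v}{1-2\varepsilon_v}\le16Np_v\varepsilon_v^2\le1.$$

By Pinsker's inequality, the error probability at $v$, averaged over uniform $\theta$, is at least $(1-2^{-1/2})/2\ge1/7$. Summing over $v$ and fixing the worst $\theta$ proves the claim. ∎

**The hard class.** A state contains a block $b\in\{1,\dots,d\}$, a dyadic rational $z$, and bookkeeping data that the class ignores. For $\theta\in[0,1)^d$, define

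$$\pi_\theta(b,z)=\mathbf 1\{z\le\theta_b\}.$$

A shattered set contains at most one state per block, and one state per block can be shattered. So this class has dimension $d$. Its members are linear threshold functions of the features $(\mathbf e_b,z\mathbf e_b)\in\mathbb R^{2d}$, where $\mathbf e_b$ is a standard basis vector. At a *dummy* state, with $z=2$, every member plays $0$.

**Search environments.** The environment $\mathrm{Search}(b,r,\beta)$ stays in block $b$ and has $r$ rounds of $2^\beta-1$ steps each. It stores a number $\xi$, initially zero. In round $j$ it presents

$$z=\xi+s\,2^{-j\beta},\qquad s=2^\beta-1,\dots,1,$$

in this order, until the agent first plays $1$. It then replaces $\xi$ by the current $z$ and fills the rest of the round with dummy states. If the agent never plays $1$ in the round, $\xi$ is unchanged.

Under $\pi_\theta$, the final $\xi$ is $\theta_b$ truncated to $r\beta$ binary digits, and action $1$ is played at most $r$ times. For $\beta=1$, the actions are exactly the first $r$ digits of $\theta_b$.

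For an index $v=(b,t)$ with $t\le r\beta$, the answer is the $t$-th digit of the final $\xi$. These digits can be prescribed independently by choosing $\theta$, so Lemma 4 applies. With uniform weights on $dK$ such indices, it gives regret at least

$$\tfrac1{14}\min\big\{1,\sqrt{dK/N}\big\}. \tag{B.1}$$

**Proof of Theorem 2.** Choose an integer $j_*\ge0$ with $2^{j_*}\ge N$. Partition $(0,1]$ into the sets

$$U_j=\{u:2^j\le k(u)<2^{j+1}\}\quad(0\le j<j_*),\qquad U_{j_*}=\{u:k(u)\ge2^{j_*}\}.$$

Let $\lambda_j$ be the length of $U_j$. Let $\mathcal T_j$ be the set of integers in $(2^{j-1},2^j]$. The sets $\mathcal T_j$ are disjoint, and $|\mathcal T_j|\ge2^{j-1}$.

Draw $U$ uniformly from $(0,1]$. If $U\in U_j$, draw $t$ uniformly from $\mathcal T_j$. Draw $b$ uniformly, and use $\mathrm{Search}(b,t,1)$ with the last action as the answer.

Under the uniform teacher, every episode has code length $t\le k(U)$. Since $k$ is nonincreasing, $\Pr(k(U)>k(u))\le u$. Thus $k$ is a profile of every $\pi_\theta$.

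Each index $(b,t)$ with $t\in\mathcal T_j$ has weight $\lambda_j/(d|\mathcal T_j|)$. Lemma 4 gives regret at least $S/14$, where

$$S=\sum_j\min\left\{\lambda_j,\sqrt{d\,2^{j-1}\lambda_j/N}\right\}.$$

On $U_j$, the integrand in (1) is at most $\min\{1,\sqrt{d\,2^{j+1}/(Nu)}\}$. This includes $j=j_*$, where the latter expression equals one. Moreover, $\int_{U_j}u^{-1/2}du\le2\sqrt{\lambda_j}$. Hence $\mathcal R_{d,N}(k)\le4S$, and the theorem follows. ∎

## C Proofs for Sections 5 and 6

**Proof of Theorem 3.** *Upper bound.* For each $\bar a\in\{0,1\}^H$ and $s\in\{0,\dots,H\}$, use the teacher that plays a uniformly random sequence within Hamming distance $s$ of $\bar a$. Give each of these teachers the cost $H\log2+\log(H+1)$.

Let $\pi$ be $D$-similar. We may assume that $J(\pi)>0$. Let $\bar a$ be its action sequence in one rewarded environment outside the exceptional null set. For $t<H$ we have $\gamma^t\ge1/e$. So almost every rewarded sequence of $\pi$ lies within Hamming distance $s=\min\{H,\lfloor eD\rfloor\}$ of $\bar a$.

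This Hamming ball has at most $(eH/s)^s$ elements, and $D\le s\le eD$. Thus the constant $eD\log_2(eH/D)$ is a profile of $\pi$ relative to the corresponding teacher. Theorem 1 gives the upper bound.

*Lower bound.* Put

$$r=\lfloor D/2\rfloor,\qquad\beta=\lfloor\log_2(1+H/r)\rfloor.$$

Use $\mathrm{Search}(b,r,\beta)$, padded with dummy steps to length $H$. Every $\pi_\theta$ plays at most $r$ ones, so any two of its action sequences differ in at most $D$ places. It is therefore $D$-similar. Now (B.1) applies with $K=r\beta\ge cD\log(eH/D)$.

Next, use a single block and $\mathrm{Search}(1,H,1)$, with indices $t=1,\dots,H$. Each $\pi_\theta$ plays the same sequence in all of these environments, so it is $0$-similar. Lemma 4 gives regret at least $\frac1{14}\min\{1,\sqrt{H/N}\}$. The larger of the two lower bounds has the claimed order. ∎

**Proof of Proposition 1.** Put $p=d(H-1)$ and $\varepsilon=\frac18\sqrt{p/N}$. Add a common initial state, at which policies in the class may play either action. This raises the dimension by at most one.

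Action $0$ leads through dummy states to a return of $\frac12+\varepsilon$. Action $1$ leads to $\mathrm{Search}(b,H-1,1)$ and pays one if the answer is $y$. Here the index $v=(b,t)$ is uniform over its $p$ values, and $y$ is an independent fair bit.

A policy that begins with $0$ plays $0$ throughout, so it is $0$-similar. It has value $\frac12+\varepsilon$, while every policy that begins with $1$ has value $\frac12$.

Let $S_v$ be the sum of $2y-1$ over the training environments with index $v$, and let $Z=\sum_v|S_v|$. The best training return among policies that begin with $1$ is $\frac12+Z/(2N)$.

With $\nu=N/p\ge1$, we have $\mathbb ES_v^2=\nu$ and $\mathbb ES_v^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|S_v|\ge\sqrt\nu/2$, so $\mathbb EZ\ge\sqrt{pN}/2$. The Cauchy–Schwarz inequality gives $\mathbb EZ^2\le pN$.

By the Paley–Zygmund inequality, $Z>\sqrt{pN}/4$ with probability at least $1/16$. On this event $Z/(2N)>\varepsilon$, so every maximizer begins with $1$ and loses $\varepsilon$. The regret is at least $\varepsilon/16$. ∎

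**Proof of Proposition 2.** Use one dummy step followed by $\mathrm{Search}(b,H-1,1)$. At each search step, the environment draws a fresh fair bit $\sigma$, shows it in the state, and interprets action $a$ as $a\oplus\sigma$. Replace each $\pi_\theta$ by $\pi_\theta\oplus\sigma$, with $\sigma=0$ at the initial state. The dimension and the answers are unchanged, so (B.1) holds with $K=H-1$.

Under any of these policies, the next action is a fair bit given the current state. We claim that two states at the same time step, in any two environments, have PSM zero whenever their current actions agree. This holds at the last step. At earlier steps, couple the two fresh bits so that the next actions agree, and use backward induction. All initial states have action $0$, which proves the proposition. ∎

**Proof of Corollary 1.** (a) Let the teacher be uniform over the rewarded sequences of the environment, and arbitrary if there are none. Then $k\equiv\log_2(2M)$ is a profile of every policy, and Theorem 1 applies.

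For the lower bound, use $\mathrm{Search}(b,t,1)$ with $t\le K=\lfloor\log_2M\rfloor+1$. This environment has $2^{t-1}\le M$ rewarded sequences. Apply (B.1).

(b) Let the teacher choose a uniformly random set of at most $D$ time steps, and reverse the specialist's action at those steps. Then $k\equiv D\log_2(eH/D)$ is a profile, and Theorem 1 applies.

For the lower bound, let the specialist always play $0$. Use $\mathrm{Search}(b,D,\beta)$ with $\beta=\lfloor\log_2(1+H/D)\rfloor$, padded to length $H$. Apply (B.1) with $K=D\beta$.

(c) Put $u_0=dK/N$ and $\Gamma=\log(e/u_0)$. The function

$$k(u)=\max\Big\{1,\ \inf\big\{t\ge0:\mathbb E[R\,\mathbf 1\{\ell_q>t\}]\le u\big\}\Big\}$$

is a profile, and $\int_0^1k\le1+\mathbb E[R\,\ell_q]\le2K$. Split (1) at $u_0$ and apply the Cauchy–Schwarz inequality to get

$$\mathcal R_{d,N}(k)\le u_0+\sqrt{2u_0\log(1/u_0)}\le C\sqrt{u_0\Gamma}.$$

For the lower bound, take

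$$k(u)=\max\left\{1,\frac K{2\Gamma\max\{u,u_0\}}\right\}.$$

Then $\int_0^1k\le1+K/2\le K$. In the proof of Theorem 2 we have $\ell_q\le k(U)$, so $\mathbb E[R\,\ell_q]\le K$.

With $\alpha=\sqrt{u_0/(2\Gamma)}\le\sqrt{u_0}$, the integrand in (1) is at least $\alpha/\max\{u,\sqrt{u_0}\}$. Hence

$$\mathcal R_{d,N}(k)\ge\alpha\Big(1+\tfrac12\log\tfrac1{u_0}\Big)\ge\tfrac12\alpha\Gamma\ge c\sqrt{u_0\Gamma}.$$

Theorem 2 completes the proof. ∎
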